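\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\hist}{\mathrm{hist}}
\newcommand{\Err}{\mathrm{Err}}

\title{Message Passing on One Random Induced Subgraph is Sufficient\\for Canonical Labeling and Parameter Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message-passing graph neural networks see no more than color refinement does. On large graphs they are often run on a random sample of the vertices, and we show that the sampling itself lifts this limit. If the neighborhoods of an $n$-vertex graph pairwise differ in at least $\exp(C\sqrt{\log n})$ vertices, then with high probability two rounds of refinement give distinct colors to all vertices of a random induced subgraph. This threshold is sharp up to the constant $C$, for any number of rounds. Without any hypothesis on the graph, we prove that the colors of the sample determine adjacency up to a polynomially small error at every degree scale. Consequently, on graphs of large minimum degree satisfying a moment condition, featureless message passing of constant depth on a single sample estimates every parameter that is estimable in the random neighborhood model.
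\end{abstract}

\section{Introduction}

A message-passing graph neural network (GNN) cannot separate vertices or graphs that color refinement, also called the one-dimensional Weisfeiler--Leman (WL) algorithm, leaves together~\cite{morris,gin}. For instance, it cannot count triangles. The usual remedies are higher-order architectures and random node features.

Large inputs bring a second restriction: the network receives only a sample. Maehara and NT~\cite{mnt} formalized this by the random neighborhood model, and identified the parameters estimable in it with the uniformly continuous functions in their randomized Benjamini--Schramm topology. Their architecture, RBS-GNN, reaches these parameters by running a \emph{universal} GNN on the sample. For the message-passing networks used in practice, their Theorem~17 covers only WL-invariant targets.

This treats the two restrictions as if they added up. However, a sample is less symmetric than the graph it comes from. We therefore ask: \emph{how much of the WL limit survives when the input is a random induced subgraph of an arbitrary graph?} When degrees are large, almost none of it does.

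\paragraph{Contributions}
Our results use one sample, no node features, and a number of rounds independent of the graph.
\begin{itemize}
\item We determine how different the neighborhoods of a graph must be for color refinement to label its random induced subgraphs canonically. The threshold is $\exp(\Theta(\sqrt{\log n}))$, and two rounds attain it (Theorems~\ref{thm:exact} and~\ref{thm:lower}).
\item For every graph, sparse or dense, a majority rule recovers adjacency from the colors of the sample with a power-saving error (Theorem~\ref{thm:adj}).
\item Message passing on a sample is universal for estimable parameters on graphs of large minimum degree and arbitrary density, with power-law degrees allowed (Theorem~\ref{thm:univ}). Large degrees are necessary (Proposition~\ref{prop:bounded}).
\end{itemize}

\section{Related Work}

\paragraph{Color Refinement on Random Graphs}
Babai, Erd\H{o}s, and Selkow~\cite{bes} proved that two rounds canonically label almost every graph. Gaudio, R\'acz, and Sridhar~\cite{grs} studied randomly perturbed graphs. The closest result to Theorem~\ref{thm:exact} is that of Anastos, Kwan, and Moore~\cite{akm}: refinement separates all vertices of any graph after each pair is flipped with probability $(1+\epsilon)\log n/n$. Random regular graphs are treated in~\cite{isaev}. These arguments draw on randomness in the edges. In our setting every edge is fixed by an adversary, and the same $n$ random bits decide both which vertices are present and what their degrees are.

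\paragraph{Randomized GNNs}
Random node features make message passing universal on graphs of bounded size~\cite{abboud}; see also~\cite{sato}, and~\cite{nerem} for the dependence on size. Papp et al.~\cite{papp} and Cotta, Morris, and Ribeiro~\cite{cotta} observed that deleting vertices increases expressive power. Their models aggregate many vertex-deleted subgraphs and separate examples that WL does not. We give worst-case guarantees for a single subgraph.

\paragraph{Anticoncentration}
Our Lemma~\ref{lem:iso} is in the spirit of the isolation lemma~\cite{mvv} and of Kane's bound for intersections of halfspaces~\cite{kane}, but it controls many simultaneous ties. Lemma~\ref{lem:rich} uses decoupling, as in~\cite{ctv}, together with a grouping of variables that goes back to Hal\'asz~\cite{halasz}.

\section{Preliminaries}

\subsection{Graphs}
Graphs are finite, simple, and undirected. A graph $G$ has vertex set $V$, order $n$, adjacency matrix $A$, and neighborhoods $N(v)$. We use the pseudometric
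\[
\rho(u,v)=|N(u)\,\triangle\,N(v)|.
\]
A set of vertices is \emph{$m$-separated} if its elements are pairwise at distance at least $m$. The graph is $m$-separated if $V$ is. The letters $c,C$ denote positive absolute constants that may change from line to line.

Color refinement starts from a constant coloring $\chi_0$ and lets $\chi_{t+1}(v)$ be the multiset of the colors $\chi_t(w)$, $w\in N(v)$. Thus $\chi_1$ is the degree and $\chi_2$ is the multiset of neighbor degrees. Let $\hist_t(G)$ be the multiset of the colors $\chi_t(v)$, $v\in V$. If $\chi_2$ is injective, then sorting the colors is a canonical labeling and $\hist_3$ determines the graph. On any finite family of graphs, a $t$-layer GIN with sum readout, followed by a multi-layer perceptron (MLP), approximates any function of $\hist_t$~\cite{gin}.

\subsection{Computational Model}
An algorithm in the \emph{random neighborhood model}~\cite{mnt} may draw a uniform vertex, draw a uniform neighbor of a vertex it holds, and ask whether two vertices it holds are adjacent. Vertices are anonymous but can be compared for equality.

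\begin{definition}[\cite{mnt}]
A graph parameter $p$ is \emph{estimable} if for each $\epsilon>0$ some algorithm with a bounded number of queries returns, on every graph $G$, a value within $\epsilon$ of $p(G)$ with probability at least $1-\epsilon$.
\end{definition}

The triangle density and the local clustering coefficient are estimable. Neither is WL-invariant.

\section{Message Passing on Random Induced Subgraphs}

Let $S$ contain each vertex independently with probability $\theta$, and put $G_\theta=G[S]$. We study estimators of the form $\Psi(\hist_t(G_\theta))$. For every $v\in V$, sampled or not, define
\[
d_S(v)=|N(v)\cap S|,\qquad \chi(v)=\{\!\{d_S(w):w\in N(v)\cap S\}\!\}.
\]
On $S$, this is the coloring $\chi_2$ of $G_\theta$. With $a=\mathbf 1_{N(u)}-\mathbf 1_{N(v)}$, we have $\chi(u)=\chi(v)$ if and only if
\begin{equation}\label{eq:balance}
\sum_{w\in S}a_wF(d_S(w))=0\quad\text{for every function }F.
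\end{equation}

\paragraph{Relation to Existing GNN Models}
Constant $\theta$ corresponds to one run of node dropout~\cite{papp}, and small $\theta$ to a node-sampled mini-batch~\cite{saint}. An RBS-GNN outputs $g(\sum_jf(C_j))$, where the $C_j$ are the components of the graph induced by several random balls. If it draws a Poisson$(\lambda)$ number of balls of radius zero, this graph is exactly $G_\theta$ with $\theta=1-e^{-\lambda/n}$.

\section{Main Results}

The proofs are in Appendix~\ref{app}.

\subsection{Canonical Labeling: A Sharp Threshold}

Vertices with equal neighborhoods receive equal colors in every sample, so canonical labeling needs some separation. We determine how much.

\begin{theorem}[Canonical Labeling]\label{thm:exact}
There are $c,C>0$ such that the following holds. If $G$ is $m$-separated and $m^{-c}\le\theta\le1-m^{-c}$, then
\[
\Pb[\chi_2\text{ is not injective on }G_\theta]\le Cn^3\exp(-c\log^2m).
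\]
In particular, this probability tends to zero if $m\ge\exp(C'\sqrt{\log n})$ for a large enough constant $C'$.
\end{theorem}

By analogy with edge perturbations, one might expect $m\ge C\log n$ to suffice. It does not.

\begin{theorem}[Sharpness]\label{thm:lower}
For some $c>0$ and infinitely many $n$ there is an $\exp(c\sqrt{\log n})$-separated graph $G$ such that, with probability $1-o(1)$, two vertices of $G_{1/2}$ have the same color in every round.
\end{theorem}

To prove Theorem~\ref{thm:exact}, we look at the vertices of $N(u)\triangle N(v)$ with the largest sample degrees. The main step shows that their degrees have many wide gaps, except with probability about $\exp(-c\log^2m)$. Resampling these few vertices cannot close the gaps, so \eqref{eq:balance} splits into many independent conditions.

\subsection{Arbitrary Graphs: Colors Determine Adjacency}

Without separation the colors need not be distinct, but they still determine most adjacencies. Let $o\in V$ and $X\subseteq V$. The \emph{majority rule} declares $v\in X\cap S$ adjacent to $o$ if $N(o)\cap S$ has at least half as many vertices of color $\chi(v)$ as $X\cap S$ has. This is a local analogue of the majority graph of~\cite{akm}. For $o\in S$, it uses only $\chi_3(o)$, $\chi_2(v)$, and the multiset of colors in $X\cap S$.

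\begin{theorem}[Adjacency from Colors]\label{thm:adj}
Let $G$ be any graph, $\theta=1/2$, $\Delta\ge1$, and $U=\{v:\deg v\le\Delta\}$. Let $\Err(o,X)$ count the vertices of $X\cap S\cap U$ on which the majority rule is wrong. There are numbers $e(o)\ge0$ with $\sum_{o\in U}e(o)\le Cn\Delta^{6/7}$ such that
\[
\E\,\Err(o,X)\le e(o)+C|X|\Delta^{-1/7}\qquad\text{for all }o\in U,\ X\subseteq V.
\]
\end{theorem}

No relation between $n$ and $\Delta$ is assumed. The top degrees may now be tied because of near-twins, so we need a different argument. Call a pair $u,v$ \emph{$m$-rich} if $N(u)\triangle N(v)$ contains an $m$-separated set of $m$ vertices.

\begin{lemma}\label{lem:rich}
For every integer $K\ge1$ there is $C_K$ such that, for $\theta=1/2$, every $m$-rich pair in every graph satisfies $\Pb[\chi(u)=\chi(v)]\le C_Km^{-K}$.
\end{lemma}

\subsection{Universality of Message Passing}

\begin{theorem}[Universality]\label{thm:univ}
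Let $p$ be estimable and let $\epsilon,\alpha,\Lambda>0$. There are $t$, $d_0$, and a function $\Psi$ with the following property. If $G$ has minimum degree $\delta$ and
\[
\frac1n\sum_{v}\Big(\frac{\deg v}{\delta}\Big)^{1+\alpha}\le\Lambda,
\qquad \frac{d_0}{\delta}\le\theta\le\frac12,
\]
then $|\Psi(\hist_t(G_\theta))-p(G)|\le\epsilon$ with probability at least $1-\epsilon$. One can take $t=q+3$, where $q$ queries suffice to estimate $p$ with accuracy $\epsilon/4$.
\end{theorem}

\paragraph{Relation to Universality Results}
Theorem~4 of~\cite{mnt} needs a universal GNN, and Theorem~17 there needs a WL-invariant target. Theorem~\ref{thm:univ} needs neither, at the price of the degree assumptions. These hold for regular graphs of any degree from a large constant up to $n-1$, and for power laws with exponent above two and large minimum degree. The same $\Psi$ serves all sizes and all admissible sampling rates.

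\section{Theoretical Applications}

\subsection{Strongly Regular Graphs}
Strongly regular graphs are standard hard instances for WL. Such a graph is \emph{primitive} if it and its complement are connected.

\begin{proposition}\label{prop:srg}
Delete each vertex of a primitive strongly regular graph independently with a probability in $[n^{-c},1-n^{-c}]$. Two rounds canonically label the remaining graph with probability at least $1-C\exp(-c\log^2n)$.
\end{proposition}

\subsection{RBS-GNN with a Message-Passing Component}

\begin{proposition}\label{prop:rbs}
\emph{(i)} For every $G$, one can construct from $\hist_3(G_{1/2})$ a graph whose expected edit distance from $G_{1/2}$ is $O(n^{13/7})$.

\emph{(ii)} Let $p$ be estimable and $\epsilon,\kappa>0$. Some RBS-GNN, with a GIN as $f$ and a Poisson number of balls of radius zero, is within $\epsilon$ of $p$ with probability at least $1-\epsilon$ on all sufficiently large graphs of minimum degree at least $\kappa n$.
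\end{proposition}

\subsection{Necessity of Large Degrees}

\begin{proposition}\label{prop:bounded}
There is an estimable $p$ such that for each $\theta\in(0,1]$ and some $\epsilon>0$ the following holds. For no $t$ and $\Psi$ is $\Psi(\hist_t(G_\theta))$ within $\epsilon$ of $p(G)$ with probability $1-\epsilon$ on all graphs of maximum degree at most five.
\end{proposition}

\section{Conclusion}

Vertex sampling supplies the symmetry breaking that message passing lacks. Above the separation threshold $\exp(\Theta(\sqrt{\log n}))$ the colors identify the sample exactly. Under the degree assumptions of Theorem~\ref{thm:univ}, they determine all estimable parameters with no separation at all. These results concern expressive power. The constants are very large, and we do not show that training finds $\Psi$. We also do not know the optimal exponent in Theorem~\ref{thm:adj}, or whether the moment condition in Theorem~\ref{thm:univ} can be removed.

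\paragraph{Potential Impact}
The work is theoretical. It does indicate that neighbor degrees can single out individuals within a released sample, even when the full network is highly symmetric.

\appendix
\section{Complete Proofs}\label{app}

Auxiliary notation is local to each subsection.

\subsection{Theorem~\ref{thm:exact}}

We use two published results.
\begin{enumerate}
\item[(P)] \emph{Padded partitions}~\cite[Lemma 3.1]{mn}. For $d>0$, a metric space with at most $n$ points ($n\ge2$) has a random partition into sets of diameter less than $d$ such that each point is \emph{padded} with probability at least $1/2$. Padded means that the ball of radius $d/(32\log_2n)$ around the point lies in one part.
\item[(E)] \emph{Additive energy}~\cite{dgim,kovac}. For $B\subseteq\{0,1\}^T$ and $k\ge2$, the equation $b_1+\dots+b_k=b_{k+1}+\dots+b_{2k}$ has at most $|B|^{\log_2\binom{2k}{k}}$ solutions in $B$.
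\end{enumerate}
For an integer $N$, a distribution on $\{0,1\}^T$ with atoms at most $1/N$ is a mixture of uniform distributions on $N$-sets. By (E), convexity, and $\binom{2k}k\le4^k/\sqrt k$, its characteristic function $\phi$ on the torus $(\mathbb R/\mathbb Z)^T$ satisfies
\begin{equation}\label{eq:energy}
\int|\phi|^{2k}\le N^{-(\log_2k)/2}.
\end{equation}

The first lemma says that a Gibbs measure in a random linear field is rarely spread out.

\begin{lemma}\label{lem:iso}
Let $(v_\tau)$ be a family of at most $e^H$ vectors in $\mathbb R^V$, where $H\ge1$, $\|v_\tau\|_\infty\le1/16$, and $\|v_\tau\|_2\le R$. Let $\nu_\tau>0$ and $\eta=1/(R\sqrt{6H})$. For $x\in\{\pm1\}^V$, let $\mu_x$ be the distribution with $\mu_x(\tau)\propto\nu_\tau e^{\langle v_\tau,x\rangle}$. For uniform $x$ and $\epsilon>0$,
\[
\Pb\Big[\max_\tau\sum_\sigma\mu_x(\sigma)e^{-\eta\|v_\sigma-v_\tau\|_2^2/4}\le\epsilon\Big]\le9\epsilon+e^{-H}.
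\]
\end{lemma}

\begin{proof}
Call $x$ typical if $-\eta\sum_i(v_\sigma-v_\tau)_i|v_{\tau,i}|x_i\le1$ for all $\sigma,\tau$. By Hoeffding's inequality, this fails with probability at most $e^{2H}e^{-3H}$. Let $\mathcal F$ be the set of typical $x$ in the displayed event.

Given $x$ and $\tau$, form $y^\tau$ by replacing each $x_i$ with $\operatorname{sign}v_{\tau,i}$, independently with probability $\eta|v_{\tau,i}|$. Then $\xi=y^\tau-x$ satisfies $\E\xi_i=\eta v_{\tau,i}-\eta|v_{\tau,i}|x_i$ and $\E\xi_i^2\le\eta/4$. Put $w=v_\sigma-v_\tau$. Since $e^z\le1+z+z^2$ for $|z|\le1$, for typical $x$ we have
\[
\E e^{\langle w,\xi\rangle}\le\exp\big(\eta\langle w,v_\tau\rangle+1+\eta\|w\|_2^2/4\big).
\]
Let $\pi_y$ be the distribution with $\pi_y(\tau)\propto\nu_\tau\exp(\langle v_\tau,y\rangle-\eta\|v_\tau\|_2^2/2)$. Using $\|v_\sigma\|_2^2-\|v_\tau\|_2^2=2\langle w,v_\tau\rangle+\|w\|_2^2$, we get for $x\in\mathcal F$
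\[
\E\Big[\frac1{\pi_{y^\tau}(\tau)}\Bigm|x\Big]
\le e\sum_\sigma\frac{\mu_x(\sigma)}{\mu_x(\tau)}e^{-\eta\|v_\sigma-v_\tau\|_2^2/4}
\le\frac{e\epsilon}{\mu_x(\tau)}.
\]
Apply Jensen's inequality, sum over $\tau$, and average over $x$. This gives $\sum_\tau\E\pi_{y^\tau}(\tau)\ge\Pb[\mathcal F]/(e\epsilon)$.

For uniform $x$, the density of $y^\tau$ with respect to the uniform measure is $\prod_i(1+\eta v_{\tau,i}y_i)\le e^{\eta\langle v_\tau,y\rangle}$. So the same sum is at most
\[
\E_y\max_\tau e^{\eta\langle v_\tau,y\rangle}
\le\Big(\sum_\tau\E_ye^{H\eta\langle v_\tau,y\rangle}\Big)^{1/H}
\le e^{1+H\eta^2R^2/2}=e^{13/12}.
\]
Hence $\Pb[\mathcal F]\le e^{25/12}\epsilon\le9\epsilon$.
\end{proof}

\begin{lemma}\label{lem:crowd}
Let $\gamma=1/200$ and $M=\lfloor m^\gamma\rfloor$. Let $r_w\in\{0,1\}^V$, $w\in D$, have pairwise Hamming distance at least $m$, where $|D|,|V|\le n$. Put $f_w=b_w+\langle r_w,x\rangle/2$, with arbitrary $b_w\in\mathbb R$ and uniform $x\in\{\pm1\}^V$. Call $x$ \emph{crowded} if, for some $b$, fewer than $M^2$ of the $f_w$ exceed $b$ and at least $M$ lie in $[b-M^4,b]$. Then
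\[
\Pb[x\text{ is crowded}]\le Cn\exp(-c\log^2m).
\]
\end{lemma}

\begin{proof}
We may assume that $m$ is large and $\log n\le\log^2m$. Give $D$ the Hamming metric and put $t=M^2$.

\emph{Step 1: choosing a scale.}
Let $d_j=m^{(1+\gamma)^j}$ and $N_j=M^{1/(2(j+1)^2)}$ for $j\ge0$. There are $O(\log\log m)$ indices with $d_j\le n$. For crowded $x$, fix $b$ as in the definition and let $Z=\{w:f_w\in[b-M^4,b]\}$.

For one of these indices $j$ and some $w_0\in Z$, there is a $d_j$-separated set $Z'\subseteq Z$ of at least $N_j$ points within distance $d_{j+1}$ of $w_0$. Otherwise each open ball of radius $d_{j+1}$ in $Z$ is covered by fewer than $N_j$ open balls of radius $d_j$. Open balls of radius $d_0$ are singletons, so this would give $|Z|\le\prod_jN_j<M$.

Fix $j$ and $w_0$, and write $d=d_j$ and $N=N_j$. Let $\mathcal E$ be the set of crowded $x$ for which this choice works. It suffices to show $\Pb[\mathcal E]\le C\exp(-c\log^2m)$. Our choices ensure
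\begin{equation}\label{eq:scale}
\log N\cdot\log d\ge c\log^2m,\qquad N\ge(\log n)^{10}.
\end{equation}

\emph{Step 2: a spread distribution.}
Apply (P), independently of $x$, to the ball of radius $d^{1+\gamma}$ around $w_0$. Call the set of padded points of a part a \emph{cluster}. Different clusters are at distance at least $d/(32\log_2n)$. Fix $x\in\mathcal E$. With probability at least $1/3$, a quarter of $Z'$ is padded, and these points lie in different clusters. Assume this in Steps 2 and 3.

Give a padded point $w$ the weight $e^{\beta(f_w-b)}$, where
\[
K=2\lceil d^{10\gamma}\rceil,\qquad\beta=1/(8K).
\]
Discard the fewer than $t$ points with $f_w>b$. The remaining weight is at most $n$, and at least $N/4$ clusters have weight at least $1/e$. Remove clusters in order of decreasing weight. Among the first $\lceil N/4\rceil-1$ removals, one decreases the logarithm of the total weight by at most $\log(en)/(N/4-1)\le N^{-1/2}$. Stop just before that removal.

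Let $U^*$ be the set of remaining points, and let $\mu^*$ be the normalized weight on it. Every cluster has $\mu^*$-mass at most $N^{-1/2}$. Moreover, $U^*$ arises from the padded points by deleting fewer than $t$ points and fewer than $t$ clusters.

\emph{Step 3: a family that does not depend on $x$.}
Mark each padded point and each cluster independently with probability $1/t$. Let $U$ consist of the marked points in marked clusters, or let $U=\{w_0\}$ if there are none. Let $\mu^U(w)\propto e^{\beta f_w}$ on $U$. For $w,w'\in U^*$, the event $w,w'\in U\subseteq U^*$ has probability at least $t^{-4}(1-1/t)^{2t}\ge\zeta:=t^{-4}/16$. On this event $\mu^U\ge\mu^*$ on $U$. Hence
\begin{equation}\label{eq:pair}
\E_U[\mu^U(w)\mu^U(w')]\ge\zeta\mu^*(w)\mu^*(w').
\end{equation}
Take independent copies $U_1,\dots,U_K$ of $U$, and draw $w_i\sim\mu^{U_i}$ independently. Given the $U_i$, let $\kappa(x)$ be the maximum, over integer vectors $y$, of the probability that $\sum_ir_{w_i}-y$ has fewer than $d/K$ nonzero entries. We claim that
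\begin{equation}\label{eq:kappa}
\E_{U_1,\dots,U_K}\kappa(x)\le\epsilon_0:=C\exp(-c\log^2m).
\end{equation}

Let $T\subseteq V$ contain each coordinate independently with probability $K/(2d)$. Call $T$ good if points of different clusters always differ on $T$. This fails with probability at most $n^2\exp(-K/(64\log_2n))\le1/4$. A fixed vector with fewer than $d/K$ nonzero entries vanishes on $T$ with probability at least $1/2$. Let $\phi_i$ and $\phi^*$ be the characteristic functions of $r_w|_T$ under $\mu^{U_i}$ and $\mu^*$. By Fourier inversion,
\[
\kappa(x)\le4\,\E_T\Big[\mathbf 1_{T\text{ good}}\int\prod_i|\phi_i|\Big].
\]
We have $1-|\phi_i(\omega)|^2=\sum_{w,w'}\mu^{U_i}(w)\mu^{U_i}(w')\big(1-\cos2\pi\langle\omega,(r_w-r_{w'})|_T\rangle\big)$. Thus \eqref{eq:pair} gives $\E|\phi_i|^2\le1-\zeta+\zeta|\phi^*|^2$, and by independence
\[
\E\prod_i|\phi_i|\le(1-\zeta+\zeta|\phi^*|^2)^{K/2}=\E_k|\phi^*|^{2k},\qquad k\sim\mathrm{Bin}(K/2,\zeta).
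\]
Since $\E k\ge d^{2\gamma}/16$, we have $k\ge d^\gamma$ except with probability $\exp(-d^\gamma)$. For good $T$, the atoms of $r_w|_T$ under $\mu^*$ are at most $1/\lfloor\sqrt N\rfloor$. Now \eqref{eq:energy} and \eqref{eq:scale} give \eqref{eq:kappa}.

\emph{Step 4: applying Lemma~\ref{lem:iso}.}
Fix the partition and the sets $U_i$. For $\tau=(w_1,\dots,w_K)\in\prod_iU_i$, put
\[
v_\tau=\frac\beta2\sum_i(r_{w_i}-r_{w_0}),\qquad\nu_\tau=\prod_ie^{\beta b_{w_i}}.
\]
Then $\mu_x=\prod_i\mu^{U_i}$, and Lemma~\ref{lem:iso} applies with $R=d^{(1+\gamma)/2}$ and $H=K^2$. If $v_\sigma$ and $v_\tau$ differ in at least $d/K$ entries, then
\[
\eta\|v_\sigma-v_\tau\|_2^2/4\ge c\,d^{(1-\gamma)/2}K^{-4}\ge K.
\]
The maximum in that lemma is therefore at most $\kappa(x)+e^{-K}$, and so $\Pb_x[\kappa(x)\le2\epsilon_0]\le18\epsilon_0+10e^{-K}$.

By Steps 2 and 3 and Markov's inequality, each $x\in\mathcal E$ satisfies $\kappa(x)\le2\epsilon_0$ with probability at least $1/6$ over the partition and the $U_i$. Exchanging the order of averaging gives $\Pb[\mathcal E]\le6(18\epsilon_0+10e^{-K})$.
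\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Assume that $m$ is large and $q:=\min(\theta,1-\theta)\ge m^{-\gamma/4}$. Generate $S$ by putting each vertex into a set $V_0$ with probability $2q$ and keeping a uniform subset of $V_0$. The other vertices are all kept if $\theta>1/2$, and all dropped otherwise. Except with probability $n^2e^{-qm/4}$, any two rows of $A$ differ in at least $qm$ coordinates of $V_0$.

Fix $u\ne v$, and put $D=N(u)\triangle N(v)$ and $M=\lfloor(qm)^\gamma\rfloor$. Note that $|D|\ge m>M^2$. Given such a $V_0$, Lemma~\ref{lem:crowd} shows that the degrees $d_S(w)$, $w\in D$, are crowded with probability at most $Cn\exp(-c\log^2m)$.

Suppose they are not crowded. List $D$ by decreasing $d_S$, and split the first $M^2$ entries into $M$ runs of length $M$. The degrees in each run span more than $M^4$, so two consecutive ones differ by more than $M^3\ge2M^2$. Cut the list at one such gap per run. This gives nonempty blocks $B_1,\dots,B_M$ above the last cut. Their union $T$ has fewer than $M^2$ elements.

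Consider the subcube $\{S':S'\setminus T=S\setminus T\}$. Within it, degrees change by less than $M^2$, so all $M$ gaps persist. In particular, $T$ is the unique set of $|T|$ highest-degree vertices of $D$ throughout the subcube. Two subcubes obtained in this way with the same $|T|$ are therefore equal or disjoint.

On such a subcube, \eqref{eq:balance} forces $\sum_{w\in B_i\cap S'}a_w=0$ for all $i$. These $M$ events are conditionally independent, and each has probability at most $1-q$. Summing over the subcubes, the probability that $\chi(u)=\chi(v)$ and the degrees are not crowded is at most $M^2e^{-qM}$. Since $qM\ge m^{\gamma/2}$, a union bound over $u,v$ finishes the proof.
\end{proof}

\subsection{Theorem~\ref{thm:lower}}

We build a well-separated graph of logarithmic rank. Twin-free graphs of logarithmic rank appear in~\cite{kl}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
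Let $\ell$ be large, even, and not a power of two. Let $\Sigma$ be the set of vectors in $\{0,1\}^\ell$ with $\ell/2$ ones, so that $4$ divides $|\Sigma|$. Define $H$ on the layers $\Sigma\times\{i\}$, $i\in\mathbb Z_{2\ell+1}$. For $1\le j\le\ell$, join $(s,i)$ to all of layer $i+j$ if $s_j=1$.

The neighborhoods of two vertices in one layer differ on a whole layer. Those of $(s,i)$ and $(s',i+j)$ differ on half of layer $i$. So $H$ is $|\Sigma|/2$-separated. Also,
\[
d_S(s,i)=\sum_js_j\alpha_{i+j}+\beta_i,
\]
where $\alpha_i$ counts the sampled vertices of layer $i$ and $\beta_i=\sum_j|\{(s',i-j)\in S:s'_j=1\}|$. Write $(\alpha,\beta)=Lx$ with $x=\mathbf 1_S$. If $Lx=\E Lx$, then $H[S]$ is regular and has half of the vertices. We show that this has probability at least $e^{-C\ell^2}$.

Pair each vertex $z=(s,i)$ with $\bar z=(\mathbf 1-s,i)$. For each pair put $\xi=x_z-x_{\bar z}$ and $\zeta=x_z+x_{\bar z}-1$. In terms of the columns of $L$,
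\[
2(Lx-\E Lx)=\sum_{\text{pairs}}\xi\,(L_z-L_{\bar z})+\sum_{\text{pairs}}\zeta\,(L_z+L_{\bar z}).
\]
Require that the first sum vanish and that the $\xi$'s sum to zero in each layer. These are $O(\ell)$ integer linear forms, each taking $2^{O(\ell)}$ values on $0/1$ vectors. The vector $\xi$ is distributed as the difference of two independent uniform $0/1$ vectors. By Cauchy--Schwarz, the requirement holds with probability at least $e^{-C\ell^2}$.

Given such a $\xi$, each layer has an even number of pairs with $\xi=0$. On those pairs the $\zeta$'s are independent signs, and elsewhere they are zero. They sum to zero in every layer with probability at least $2^{-\ell(2\ell+1)}$. Since $L_z+L_{\bar z}$ depends only on the layer, the second sum then vanishes too.

Let $G$ consist of $\lceil\ell e^{C\ell^2}\rceil$ disjoint copies of $H$. It is $|\Sigma|/2$-separated, where $|\Sigma|/2\ge2^{\ell/2}$, and $\log n=O(\ell^2)$. With probability at least $1-e^{-\ell}$, the event $Lx=\E Lx$ occurs in some copy. Refinement never splits the sample of that copy.
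\end{proof}

\subsection{Lemma~\ref{lem:rich}}

\begin{proof}[Proof of Lemma~\ref{lem:rich}]
Constants here may depend on $K$, and $m$ is large. Put $r=3K$ and $R=r2^{2r+1}$. Choose a prime $p\in[m^{1/3},2m^{1/3}]$ and write $e_p(z)=e^{2\pi iz/p}$. Let $x=\mathbf 1_S$. By \eqref{eq:balance}, equal colors force
\[
g_s(x):=\sum_wa_wx_w(Ax)_w^s=0\qquad(s=2,4,\dots,2r).
\]
By Fourier inversion on $\F_p^r$, it suffices to prove $|\E e_p(f)|=O(p^{-r})$ for each nontrivial $\F_p$-linear combination $f$ of these polynomials. Let $s$ be the largest index in $f$, and let $\lambda\neq0$ be its coefficient.

\emph{Step 1: decoupling.}
For any partition $V=V_0\cup\dots\cup V_s$, applying Cauchy--Schwarz once per part gives
\begin{equation}\label{eq:cs}
|\E e_p(f)|^{2^{s+1}}\le\E e_p\big(\lambda s!\,T(y_0,\dots,y_s)\big).
\end{equation}
Here the $y_l$ are independent, each is the difference of two independent uniform vectors in $\{0,1\}^{V_l}$, and $T$ is the multilinear form with coefficients
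\[
\sum_la_{w_l}\prod_{l'\ne l}A_{w_lw_{l'}}\qquad(w_l\in V_l).
\]
Indeed, only the monomials with exactly one variable in each part survive the differencing.

For $U_i\subseteq V_i$, let $B(U_0,\dots,U_{l-1})$ be the right side of \eqref{eq:cs} after each $y_i$ with $i<l$ is replaced by a uniform element of $\F_p^{U_i}$, extended by zero. If $U^1,\dots,U^L\subseteq V_l$ are disjoint, then
\begin{equation}\label{eq:replace}
B(U_0,\dots,U_{l-1})\le e^{-2L/p^2}+2\max_jB(U_0,\dots,U_{l-1},U^j).
\end{equation}
To see this, fix all variables except $y_l$. The phase is then a linear form $\langle\xi,y_l\rangle$, and the average over $y_l$ is $\prod_z\cos^2(\pi\xi_z/p)$. Each nonzero $\xi_z$ contributes a factor at most $e^{-4/p^2}$. So the product is at most $e^{-2L/p^2}+\frac2L\sum_j\mathbf 1[\xi=0\text{ on }U^j]$. The expectation of the $j$-th indicator is $B(U_0,\dots,U_{l-1},U^j)$.

\emph{Step 2: finding a configuration.}
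Take $\lfloor m/2^R\rfloor$ disjoint groups of size $2^R$ from the separated subset of $N(u)\triangle N(v)$. For one group, classify the vertices $z\in V$ by $a_z$ and by their neighbors in the group. There are at most $J=3\cdot2^{2^R}$ classes. Any two members of the group differ on some class of size at least $m/J$. The adjacency matrix between the group and these large classes thus has $2^R$ distinct rows, and so has rank at least $R$ over $\F_2$. Choose a set $W$ of $R$ members and large classes $C_1,\dots,C_R$ whose adjacency matrix $P$ is invertible modulo $2$.

Pick a group uniformly and set $U_0=W$. For $1\le l\le s$, let $U_l=(z_{l1},\dots,z_{lR})$ with independent uniform $z_{li}\in C_i$. Call the outcome \emph{good} if all chosen vertices are distinct, $U_l\subseteq V_l$ for all $l$, and there is a matrix $Q$ with
\[
A_{z_{li}z_{l'i'}}=Q_{ii'}\qquad\text{for all }l\ne l'\text{ and all }i,i'.
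\]
By Ramsey's theorem and its bipartite version, any $R$ disjoint sets of a large constant size have $s$-subsets such that each subset is complete or empty, and so is each pair of subsets. We may generate the $z_{li}$ by first drawing that many vertices from each class and then selecting $s$ of them at random. Hence the vertices are distinct and $Q$ exists with probability $\Omega(1)$. Averaging over uniformly random partitions of $V$, we can fix one for which the outcome is good with probability at least some constant $\eta>0$.

Call a prefix $(U_0,\dots,U_{l-1})$ promising if, given it, the outcome is good with probability at least $\eta2^{-l}$. A promising prefix has a promising continuation $U_l$ with probability at least $\eta2^{-l-1}$. Each vertex lies in $U_l$ with conditional probability $O(1/m)$. So a maximal disjoint family of promising continuations has $\Omega(m)$ members, all contained in $V_l$. Applying \eqref{eq:replace} $s+1$ times, we obtain a good outcome with
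\begin{equation}\label{eq:good}
|\E e_p(f)|^{2^{s+1}}\le2^{s+1}B(U_0,\dots,U_s)+e^{-\Omega(m^{1/3})}.
\end{equation}

\emph{Step 3: counting zeros.}
Index $y_1,\dots,y_s$ by $\{1,\dots,R\}$, and let $\alpha_i$ be the value of $a$ on $C_i$. Averaging over $y_0$ shows that $B(U_0,\dots,U_s)$ is the fraction of points of $\F_p^{Rs}$ at which the $R$ forms
\[
T_w=a_w\prod_{l=1}^s(Py_l)_w+\sum_{l=1}^s\sum_{i=1}^R\alpha_iP_{wi}\,y_{l,i}\prod_{l'\ne l}(Qy_{l'})_i\qquad(w\in W)
\]
all vanish. On the diagonal $y_1=\dots=y_s=y$, they become
\[
a_w(Py)_w^s+s\sum_i\alpha_iP_{wi}\,y_i(Qy)_i^{s-1}\equiv(Py)_w^s\pmod2,
\]
because $s$ is even and $a_w=\pm1$.

These diagonal forms have no common zero $y\ne0$ over $\overline{\mathbb Q}$. Otherwise, scale such a zero to have maximum $2$-adic absolute value one and reduce it, contradicting the invertibility of $P$ modulo $2$. By the Nullstellensatz, they have no such zero over $\overline{\F}_p$ once $p$ is large. The bound on $p$ is uniform, since there are finitely many choices of $P$, $Q$, $\alpha$, and $a|_W$.

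Each irreducible component of $\{T_w=0\text{ for all }w\}$ over $\overline{\F}_p$ is a cone that meets the $R$-dimensional diagonal exactly in $0$. Its dimension is therefore at most $Rs-R$. By B\'ezout's inequality, the degrees of the components sum to at most $s^R$. An affine variety of degree $e$ and dimension $k$ has at most $ep^k$ points over $\F_p$. Hence $B(U_0,\dots,U_s)\le(s/p)^R$. Since $R\ge r2^{s+1}$, inequality \eqref{eq:good} gives $|\E e_p(f)|=O(p^{-r})$.
\end{proof}

\subsection{Theorem~\ref{thm:adj}}

\begin{proof}[Proof of Theorem~\ref{thm:adj}]
We may assume that $\Delta$ is large. Put
\[
m=\lceil\Delta^{1/42}\rceil,\qquad h=\lceil\Delta^{5/6}\rceil,\qquad M=\Delta^{2/3},\qquad r=mh=O(\Delta^{6/7}).
\]
Call a quantity negligible if its expectation is $O(\Delta^{6/7}+|X|\Delta^{-1/7})$.

Let $Y=X\setminus N(o)$. Suppose a color occurs $\alpha$ times in $X\cap N(o)\cap S$, $\beta$ times in $Y\cap S$, and $\nu\ge\alpha$ times in $N(o)\cap S$. The rule makes $\beta$ errors on this color if $2\nu\ge\alpha+\beta$, and $\alpha$ errors otherwise. In both cases it makes at most $2\min(\nu,\beta)$. Thus $\Err(o,X)\le2|\mathcal M|$ for a family $\mathcal M$ of disjoint pairs $(v,w)\in N(o)\times Y$ with equal colors and sample degree at most $\Delta$.

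Let $U'=\{v:\deg v\le4\Delta\}$. A vertex outside $U'$ has sample degree at most $\Delta$ with probability at most $e^{-\Delta/4}$. After discarding negligibly many pairs, we may assume that all pairs lie in $U'$. Call a vertex of $U$ \emph{heavy} if at least $h$ vertices are within $\rho$-distance $2m$ of it, and \emph{light} otherwise.

\emph{Case 1: $o$ is heavy.}
We show that $|\mathcal M|$ is negligible. We may assume $|N(o)\cap U'|\ge2M$. Every vertex of $B=\{z:\rho(z,o)\le M\}$ is then adjacent to at least half of $N(o)\cap U'$, so $|B|\le8\Delta$. Define
\[
f(w)=|\{z\in N(w)\cap S:|d_S(z)-d_S(o)|\le2m\}|.
\]
Equal colors give equal values of $f$. So each pair in $\mathcal M$ has $f(v)<h/8$ or $f(w)\ge h/8$.

Fix a set $Q$ of $h$ vertices within distance $2m$ of $o$. Their sample degrees are always within $2m$ of $d_S(o)$. All but at most $4m$ vertices $v\in N(o)$ have at least $h/2$ neighbors in $Q$. For each of these, $\Pb[f(v)<h/8]\le e^{-h/32}$.

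At most $16|B|M/h=O(\Delta^{5/6})$ vertices outside $N(o)$ have $h/16$ or more neighbors in $B$. For any other $w\in Y\cap U'$, the event $f(w)\ge h/8$ needs $h/16$ neighbors $z\notin B$ with $|d_S(z)-d_S(o)|\le2m$. This difference is a shifted binomial with more than $M$ trials, so each $z$ qualifies with probability $O(m/\sqrt M)$. By Markov's inequality,
\[
\Pb[f(w)\ge h/8]=O\big(\Delta m/(h\sqrt M)\big)=O(\Delta^{-1/7}).
\]
We can therefore take $e(o)=C\Delta^{6/7}$.

\emph{Case 2: $o$ is light.}
Let $\rho'(v,w)$ count the light vertices in $N(v)\triangle N(w)$. If $v,w$ is not $m$-rich, then $N(v)\triangle N(w)$ is covered by fewer than $m$ balls of radius $m$. Such a ball has fewer than $h$ elements if it contains a light vertex. Hence $\rho'(v,w)\le r$.

Call an $m$-rich pair with equal colors an \emph{accident}. By Lemma~\ref{lem:rich} with $K=168$, a fixed pair is an accident with probability $O(\Delta^{-4})$. Call $v\in U'$ \emph{clean} if it has no accident with any of the at most $4\Delta^2$ vertices that share a light neighbor with it. Only negligibly many pairs of $\mathcal M$ are accidents or have an unclean end.

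On the clean vertices with more than $2r$ light neighbors, write $v\approx w$ if $\chi(v)=\chi(w)$ and $\rho'(v,w)\le r$. This is an equivalence relation. Indeed, $v\approx w\approx w'$ gives $\rho'(v,w')\le2r$, so $v$ and $w'$ share a light neighbor. Since $v$ is clean, the pair $v,w'$ is not $m$-rich, and thus $\rho'(v,w')\le r$.

Each remaining pair $(v,w)\in\mathcal M$ has $\rho'(v,w)\le r$. If $v$ has more than $3r$ light neighbors, then $w$ has more than $2r$, and $v\approx w$. The number of remaining pairs is therefore at most
\[
b(o)=|\{v\in N(o):v\text{ has at most }3r\text{ light neighbors}\}|+\sum_T\min\big(|T\cap N(o)|,|T\setminus N(o)|\big),
\]
where $T$ runs over the equivalence classes. This quantity does not depend on $X$.

Summed over light $o$, the first term is at most $3rn$. For each class fix $v_T\in T$. The minimum is at most the number of $v\in T$ with $o\in N(v)\triangle N(v_T)$, and these numbers sum over light $o$ to at most $r|T|$. Hence $\sum_ob(o)\le4rn$, and we can take $e(o)=2\E b(o)+C\Delta^{6/7}$.
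\end{proof}

\subsection{Theorem~\ref{thm:univ}}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Take a $q$-query algorithm of accuracy $\epsilon/4$. As in~\cite{cfps,mnt}, we first make it nonadaptive. Let $F$ be the forest of $q$ complete $q$-ary trees of depth $q$, with parents numbered before their children. A \emph{branching walk} $\varphi$ maps each root to a uniform vertex, and each child to a uniform neighbor of the image of its parent. Its \emph{transcript} records all equalities and adjacencies among the $\varphi(i)$. The algorithm can be run on the transcript, using a fresh root or child for each sampling query.

Put $d=\theta\delta$. Limits below are taken as $d\to\infty$, uniformly over admissible $G$ and $\theta$.

\emph{Step 1: the simulation.}
Run the walk in $G_\theta$, with output zero if it is undefined. Guess that all $\varphi(i)$ are distinct. For $i<j$, guess the adjacency of $\varphi(i)$ and $\varphi(j)$ by the majority rule with $o=\varphi(i)$. Here $X$ is the neighborhood of the image of the parent of $j$, or the whole vertex set if $j$ is a root.

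The guesses depend only on $\hist_2(G_\theta)$ and the colors $\chi_3(\varphi(i))$. The joint law of these colors is determined by $\hist_{q+3}(G_\theta)$, because the $\chi_k$-color of a child is a uniform element of the $\chi_{k+1}$-color of its parent. Let $\Psi$ be a median of the algorithm's output on the guessed transcript, given this histogram.

It suffices to show that the law of the guessed transcript is $o(1)$-close in total variation to that of the transcript in $G$. Then the output is within $\epsilon$ of $p(G)$ with probability at least $1-\epsilon/2$. By Markov's inequality, its conditional median is within $\epsilon$ with probability at least $1-\epsilon$.

\emph{Step 2: walks in $G_\theta$ and in $G$.}
Generate $S$ as a uniform subset of a set $S'$ of rate $2\theta$. Put $G'=G[S']$ and $n'=|S'|$. Let $P_1$ be the law of $(S',S,\varphi)$ with $\varphi$ a walk in $G[S]$. Under $P_2$, first draw a walk $\varphi$ in $G$, and then draw $(S',S)$ conditioned on $S$ containing its image. For injective $\varphi$,
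\[
\frac{dP_1}{dP_2}=\prod_{\text{roots}}\frac{\theta n}{|S|}\ \prod_{\text{non-roots }j}\frac{\theta\deg\varphi(j^-)}{d_S(\varphi(j^-))},
\]
where $j^-$ is the parent of $j$. Under $P_2$, the walk is injective with probability $1-o(1)$, and each factor tends to one in probability by Chebyshev's inequality. So $P_1$ and $P_2$ are $o(1)$-close. It remains to show that the adjacency guesses are correct with probability $1-o(1)$.

The measure $\deg(v)/(n\delta)$ is stationary and dominates the uniform distribution. Hence $P_2[\varphi(i)=v]\le\deg(v)/(n\delta)$, and $P_2[\deg\varphi(i)>T\delta]\le\Lambda T^{-\alpha}$ for $T\ge1$. Fix $T$ and put $\Delta=3Td$. Let $\mathcal R$ be the event that $|S|\ge n'/3$ and that each $\varphi(i)$ has degree at most $\Delta$ in $G'$ and at least $d/2$ in $G[S]$. Under $P_2$, and so also under $P_1$, this event has probability at least $1-|F|\Lambda T^{-\alpha}-o(1)$.

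\emph{Step 3: the guesses.}
Work under $P_1$ and condition on $S'$. We may assume $n'\ge d/2$, since otherwise $\mathcal R$ fails. Apply Theorem~\ref{thm:adj} to $G'$ and $\Delta$. Fix $i<j$, and suppose that the nodes before $j$ comprise $a$ roots and $b$ non-roots. Let $\psi$ be a homomorphism from this subforest to $G'[U]$, and let $X_\psi\subseteq S'$ be the corresponding set $X$.

The probability that $\varphi$ extends $\psi$, that $\mathcal R$ holds, and that the guess for $i,j$ is wrong is at most
\[
(3/n')^a(2/d)^b\ \E\,\Err(\psi(i),X_\psi)/L,
\]
where $L=n'/3$ if $j$ is a root and $L=d/2$ otherwise. In both cases $\E\,\Err/L=O\big((e(\psi(i))+\Delta^{6/7})/d\big)$. At most $n'^{\,a-1}\Delta^b$ homomorphisms have a given value $\psi(i)$. Summing over $\psi$ gives
\[
O_{T,q}\Big(\frac1{n'd}\sum_{o\in U}\big(e(o)+\Delta^{6/7}\big)\Big)=O_{T,q}(d^{-1/7}).
\]
Sum over $i,j$, let $d\to\infty$, and then let $T\to\infty$.
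\end{proof}

\subsection{Proofs for Applications}

\begin{proof}[Proof of Proposition~\ref{prop:srg}]
Let $k$ be the degree. The graph and its complement have diameter two, so $k$ and $n-1-k$ are at least $\sqrt{n-1}$. The distance $\rho$ takes one value on edges and one on non-edges. By the diameter bounds and the triangle inequality, each value is at most twice the other. The average of $\rho$ over distinct pairs is $2k(n-k)/(n-1)\ge\sqrt{n-1}$. So the graph is $\frac12\sqrt{n-1}$-separated, and Theorem~\ref{thm:exact} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rbs}]
For (i), create one vertex for each entry of the histogram. Join two vertices if the majority rule with $X=V$ declares them adjacent in both directions. At most $\sum_o\Err(o,V)$ pairs are wrong, and Theorem~\ref{thm:adj} applies with $\Delta=n$.

For (ii), apply Theorem~\ref{thm:univ} with accuracy $\epsilon/2$, $\alpha=1$, and $\Lambda=\kappa^{-2}$. Choose a Poisson mean $\lambda\ge2d_0/\kappa$ so large that more than $2\lambda$ balls are drawn with probability at most $\epsilon/2$. For large $n$, the rate $\theta=1-e^{-\lambda/n}$ is admissible. A GIN and an MLP approximate $\Psi\circ\hist_t$ within $\epsilon/2$ on the finitely many graphs with at most $2\lambda$ vertices. The sum readout is additive over components, so this network has the form $g(\sum_jf(C_j))$.
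\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Let $p(G)$ be the number of triangles whose vertices all have degree at most five, divided by $n$. It is estimable, because repeated neighbor queries either find six neighbors of a vertex or, with high probability, find all of them.

Sampling acts linearly on signed measures on the isomorphism classes of graphs with at most six vertices. This map is triangular with nonzero diagonal, hence invertible. It preserves total mass, and it multiplies the integrals of the vertex count and the triangle count by $\theta$ and $\theta^3$. The preimage of $\delta_{2K_3}-\delta_{C_6}$ is therefore a multiple of $\mu_1-\mu_2$, where $\mu_1,\mu_2$ are probability measures with equal mean order and different mean triangle counts.

Let $G^i$ be a disjoint union of $k$ independent draws from $\mu_i$. Since $2K_3$ and $C_6$ have the same histograms, $\hist_t(G^1_\theta)$ and $\hist_t(G^2_\theta)$ have the same law for all $t$. However, $p(G^1)$ and $p(G^2)$ converge to different constants as $k\to\infty$.
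\end{proof}

\end{document}
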